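# How Much Must a Fallback Remember? Exact Memory of Recovery Policies for Linear Plants under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robot loses its perception system, a fallback-safe controller steers it into a recovery set, which a recovery policy keeps invariant using only the remaining measurements. We determine how much memory this policy needs. We consider stabilizable discrete-time linear plants with any number of inputs and outputs, polyhedral state constraints, bounded inputs and measurements, and sufficiently small disturbances acting on every state. Let $\Delta$ be the product of the moduli of the poles of the transfer matrix from input to fallback measurement, and let $d$ be the order to which this matrix vanishes at the origin. Whenever recovery is possible with any amount of memory, the least number of memory states of a deterministic time-invariant recovery policy is exactly $\lfloor\Delta^d\rfloor+1$ if $d\ge1$, and one if $d=0$. An external clock does not reduce this number. The lower bound is a volume argument. The matching policy runs a reversible computation in the state of the plant, and uses its own memory only to erase information. The result concerns existence: the disturbance level that this policy tolerates can be very small.

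## I. INTRODUCTION

A robot that relies on learned perception needs a way to remain safe without it. In the Fallback-Safe MPC framework of Sinha, Schmerling and Pavone [1], the controller always holds a plan that ends in a *recovery set*. From there, a *recovery policy* takes over indefinitely, using only a restricted fallback measurement. In [1] this policy is a memoryless function of the measurement, and it is assumed to be given together with its set.

Forbidding memory is attractive, since it leaves no internal state to initialize or verify. It can also make recovery impossible. We therefore ask: *what is the least number of memory states with which a recovery set exists?*

A natural design runs a quantized observer, whose memory grows exponentially with the order of the plant. Data-rate theorems suggest instead that the unstable poles should set the price. For linear plants under small disturbances, neither gives the answer. If recovery is possible at all, the least number of states is

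$$
\mu(G)=\begin{cases}1,& d=0,\\ \lfloor\Delta^d\rfloor+1,& d\ge1.\end{cases}\tag{1}
$$

Here $G$ is the transfer matrix from input to fallback measurement, $d$ is its order of vanishing at $z=0$, and $\Delta$ is the product of the moduli of *all* its poles. Stable poles thus offset unstable ones, and a zero at the origin appears in the exponent.

The reason is that a policy can write what it wants to remember into the plant and read it back through the sensor. Storage is then free, but erasure is not. When $G$ vanishes to order $d$, the present state reveals the last $d$ measurements. Over $d$ steps, the closed loop can therefore forget only the value its memory held at the start. That loss must offset a volume growth of $\Delta^d$.

**Related Work:** Invariance under output feedback has been studied through polyhedral conditions [2], set dynamics [3], and backup barrier functions [4]. The obstruction that unobservable modes pose to safety also appears in [5]. These works do not minimize controller memory.

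Stabilization by a constant linear gain is NP-hard [6] (shown there in continuous time), and time-varying gains can achieve more [7]. Closest to our work, Artstein and Weiss [8] showed that a minimal single-input single-output plant can be driven to zero by time-varying gains exactly when $C\operatorname{adj}(A)B\neq0$; see also [9]. This is the condition $d=0$. Leonov's criterion for second-order plants [10] likewise involves $G(0)$ and $\det A$. These results concern linear memoryless feedback with an external clock, and do not say how much memory repairs a plant that fails the test.

Data-rate theorems [11], [12] count the symbols sent from sensor to controller, and we borrow their volume argument. For a scalar plant with pole $a$, the exact alphabet size is $\lfloor|a|\rfloor+1$ [13]. Controller memory has been traded against performance in quantized state feedback [14] and in LQG control [15]. We know of no earlier exact formula for the number of memory states needed in output feedback.

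Signalling through the plant goes back to Witsenhausen [16], and is used by Sahai and Mitter [17] to return channel outputs to an encoder. The distinction between storing and erasing is due to Landauer [18]. We clear a stored value by recomputing it, following Bennett [19].

**Contributions:**

1. We prove that $M>\Delta^d$ memory states are necessary when $d\ge1$, even for time-varying and nonmeasurable policies.
2. We construct a time-invariant policy that attains (1) for every minimal multivariable plant, under sufficiently small disturbances.
3. We extend the formula to the unobservable setting of [1], with polyhedral constraints and bounded measurements. Hidden modes can prevent recovery, but they never add to its memory.

Section II formulates the problem. Section III gives the lower bound, and Section IV gives the construction and the main theorem. Section V contains examples. Proofs are in the appendices.

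## II. PROBLEM FORMULATION

We consider the plant

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad w_t\in\epsilon\mathbb B,\tag{2}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and fallback measurement $y_t\in\mathbb R^r$. Throughout, $\|\cdot\|$ is the maximum norm, $\mathbb B$ is its closed unit ball, and $[M]=\{1,\dots,M\}$. All policies are deterministic.

**Assumption 1 (Plant and Constraints).** The pair $(A,B)$ is stabilizable. The state constraint set is a possibly unbounded polyhedron $\mathcal X=\{x:Hx\le\mathbf 1\}$. The input constraint set $\mathcal U$ is a bounded neighborhood of the origin.

**Definition 1 (Recovery Set with Memory).** An *$M$-state recovery policy* is a map $\pi:\mathbb R^r\times[M]\to\mathcal U\times[M]$. A *recovery set* for $\pi$ is a family $(\mathcal X_s)_{s\in[M]}$ of subsets of $\mathcal X$, not all empty, such that each $C\mathcal X_s$ is bounded and

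$$
Ax+Bu+\epsilon\mathbb B\subseteq\mathcal X_{s'}\quad\text{whenever }x\in\mathcal X_s\text{ and }(u,s')=\pi(Cx,s).
$$

We write $M^\star$ for the least $M$ for which such a policy and set exist for some $\epsilon>0$, and $M^\star=\infty$ if there is none.

For $M=1$ this is Definition 2 of [1], with the added requirement that the measurement stay bounded. The state may be unbounded, as when a drone climbs away from the ground. We count only the changing state of the recovery policy. We do not count the size of the table describing $\pi$, or the MPC plan that precedes it.

**Definition 2 (Plant Invariants).** Let $G(z)=C(zI-A)^{-1}B$, and let $\Delta$ be the absolute determinant of the state matrix of a minimal realization of $G$. If $G\not\equiv0$ and $G(0)=0$, let $d$ be the largest integer such that $G(z)=O(z^d)$ as $z\to0$. In all other cases, including a pole at the origin, let $d=0$.

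For a minimal plant with $A$ invertible,

$$
G(z)=\sum_{j\ge1}CA^{j-1}B\,z^{-j}\ \text{ near }\infty,\qquad G(z)=-\sum_{j\ge0}CA^{-j-1}B\,z^{j}\ \text{ near }0.\tag{3}
$$

In that case $d$ is the least $j\ge0$ with $CA^{-j-1}B\ne0$.

## III. THE MEMORY THAT RECOVERY REQUIRES

### A. Reduction to Minimal Plants

We first set the constraints aside and allow the policy a clock.

**Definition 3 (Confinement).** An *$M$-state policy* is a sequence of maps $\pi_t:\mathbb R^r\times[M]\to\mathbb R^m\times[M]$, applied as $(u_t,s_{t+1})=\pi_t(y_t,s_t)$. It is *stationary* if $\pi_t$ does not depend on $t$. It *confines* the plant if, for some $\epsilon>0$ and some initial pair $(x_0,s_0)$, the states and inputs are bounded uniformly over all times and disturbance sequences.

Confinement is invariant under changes of coordinates. It also scales: the states, inputs and disturbances of a confined loop can all be multiplied by the same positive factor.

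**Lemma 1 (Reduction).**

(a) *If an $M$-state policy confines the plant, then so does an $M$-state policy that depends on $y$ only through a fixed finite Borel partition and tolerates small measurement noise. For some disturbance level, the new policy has an invariant family of uniformly bounded open sets $\mathcal O_{t,s}$, not all empty. It is stationary if the original is.*

(b) *A stabilizable and detectable plant with $G\not\equiv0$ is confined by some $M$-state policy if and only if its minimal realization is. The same holds for stationary policies.*

*Proof.* See Appendix A.

### B. The Lower Bound

**Theorem 1 (Necessary Memory).** *If an $M$-state policy, stationary or not, confines a minimal plant with $d\ge1$, then $M>\Delta^d$.*

*Proof.* See Appendix B.

Since the theorem allows time-varying policies, an external clock cannot replace any part of this memory.

## IV. STORING THE CONTROLLER STATE IN THE PLANT

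### A. Pulses and Registers

We call a minimal plant with $n\ge1$ *primitive* if $A$ is invertible and the set $S=\{j\ge1:CA^{j-1}B\ne0\}$ has greatest common divisor one. The proof of Theorem 2 removes both restrictions.

We store a value as the amplitude of a finite trajectory that the sensor can see whenever the actuator must sustain it.

**Lemma 2 (Pulses).** *For a primitive plant there is an integer $F\geq d$ with the following property. For every $L\ge2F$, some inputs $p_0,\dots,p_L$ take the undisturbed plant from $x_0=0$ to $x_{L+1}=0$, with outputs $o_t$ such that*

1. *$o_t\ne0$ for $F\le t\le L-F$ and for $t=L-d$;*
2. *if $0<t<L$ and $o_t=0$, then $p_t=0$.*

*Proof.* See Appendix C.

The amplitude must therefore be supplied from elsewhere at only two times: the first and the last.

**Definition 4 (Program).** A *program* of length $P$ controls a virtual copy of (2), with signals $\tilde x,\tilde u,\tilde y$, at times $0,\dots,P-1$. It has a memory $s\in[M]$ and finitely many *registers*.

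Register $i$ has fixed opening and closing times with $0\le b_i$ and $b_i+2F\le e_i<P$. It holds one value from a finite set, and is *visible* at the times $[b_i+F,e_i-F]\cup\{e_i-d\}$.

At time $t$, the program sees $t$, $\tilde y_t$, $s_t$ and the visible registers. From these it computes $\tilde u_t$, $s_{t+1}$, and the value of each register that opens *or closes* at $t$. It is *valid* on a set of runs if $\tilde x$ and $\tilde u$ are uniformly bounded on them and every value computed at a closing time equals the stored value.

**Lemma 3 (Registers Cost No Memory).** *Suppose a program for a primitive plant is valid on a set of runs. Then there is a time-varying $M$-state policy that, on each run, takes the true plant from $x_0=\tilde x_0$ to $x_P=\tilde x_P$ with uniformly bounded states and inputs. It reads and writes the memory only when the program does.*

*Proof.* See Appendix D.

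### B. One Cycle of the Recovery Policy

Choose $n$ independent rows of the observability matrix and use them as state coordinates. There are then indices $j_i$ and times $0\le t_i<n$ such that, in free undisturbed motion, coordinate $i$ of $x_t$ equals component $j_i$ of $y_{t+t_i}$. Put

$$
T_1=n+F,\quad T_2=T_1+n+F,\quad T_3=T_2+F,\quad T_4=T_3+n,\quad \lambda=4\|A^{T_3}\|+4.
$$

For integers $J,N\ge1$ and $P>T_4+dJ$, define

$$
E=\lambda(N+1)A^{P-T_3}\mathbb B,\qquad \mathcal I=\mathbb Z^n\cap(E+\mathbb B).
$$

Algorithm 1 requires an injection

$$
\phi:\mathcal I\to\{-N,\dots,N\}^n\times\Gamma^J,\tag{4}
$$

where $\Gamma=[M]$ if $d\ge1$, and $\Gamma$ is any sufficiently large finite set if $d=0$.

> **Algorithm 1: One cycle, from $\tilde x_0\in E$ to $\tilde x_P\in E$**
>
> 1. *Measure.* At time $t_i$, open register $\alpha_i$ with the integer nearest to component $j_i$ of $\tilde y_{t_i}$.
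> 2. *Recode.* At time $T_1$, open registers $\beta_1,\dots,\beta_n,\gamma_1,\dots,\gamma_J$ with $(\beta,\gamma)=\phi(\alpha)$.
> 3. *Steer.* At times $T_1,\dots,T_1+n-1$, apply inputs that would bring the undisturbed trajectory from $\tilde x_0=\alpha$ to $\lambda\beta$ at time $T_3$. At all other times, $\tilde u_t=0$.
> 4. *Close $\alpha$.* At time $T_2$, recompute $\alpha=\phi^{-1}(\beta,\gamma)$.
> 5. *Close $\beta$.* At time $T_3+t_i$, recompute $\beta_i$ by rounding component $j_i$ of $\tilde y_{T_3+t_i}/\lambda$.
> 6. *Erase $\gamma$.* Close $\gamma_j$ at time $T_4+jd$. If $d\ge1$, copy it into the memory at time $T_4+(j-1)d$ and hold it there until it closes. If $d=0$, read it directly.

Steps 1–5 discard no information. They pack the cells of $E$ into a cube and record the overflow in $\gamma$. Only Step 6 uses the memory, and it erases one $M$-ary digit every $d$ steps.

**Lemma 4 (One Cycle).** *Consider a primitive plant and $P>T_4+dJ$. Suppose either that $d=0$ and $M=1$, or that $d\ge1$ and*

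$$
M^J>\lambda^n\Delta^{P-T_3}.\tag{5}
$$

*Then a $P$-periodic $M$-state policy confines the plant from $x_0=0$. It touches the memory only at phases in $[T_4,T_4+dJ]$, and never uses a value left there before that window.*

*Proof.* See Appendix E.

The constants $\lambda,T_3,T_4$ do not depend on $J$, so their cost disappears over a long cycle. The clock can also be stored in the plant, as a large periodic motion.

**Theorem 2 (Sufficient Memory).** *Every minimal plant is confined by a stationary policy with $\mu(G)$ states.*

*Proof.* See Appendix F.

### C. End-to-End Characterization

Let $\mathcal N$ be the part of the unobservable subspace that belongs to eigenvalues of modulus at least one. The directions in which these hidden modes can escape safely form the convex cone

$$
\mathcal K=\{v\in\mathcal N: HA^tv\le0\ \text{ for all }t\ge0\}.
$$

**Theorem 3 (Exact Memory of Recovery).** *Let Assumption 1 hold.*

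1. *If $\mathcal K$ has nonempty interior in $\mathcal N$, which is automatic when $(A,C)$ is detectable, then $M^\star=\mu(G)$.*
2. *Otherwise, for any initial state and any $\epsilon>0$, no causal policy keeps $x_t\in\mathcal X$, $u_t\in\mathcal U$ and $y_t$ uniformly bounded against all disturbances, whatever its memory.*

*Proof.* See Appendix G.

To use such a set in [1], treat $s$ as an exactly measured state and $s'$ as an additional input. Suppose the disturbances and nominal perception errors lie in $(\epsilon/4)\mathbb B$. The eroded sets $\mathcal X_s\ominus(\epsilon/4)\mathbb B$ then satisfy the terminal invariance assumption of [1], because the margin $\epsilon$ absorbs one disturbance, two perception errors and the erosion.

The condition $G(0)=0$ is not generic. Nevertheless, it governs the achievable disturbance margin for all nearby plants, including nonlinear ones.

**Corollary 1 (Nearby Plants).** *Let $(A,B,C)$ be stabilizable and detectable. There is $c>0$ with the following property. Consider $x_{t+1}=f(x_t,u_t)+w_t$, $y_t=Cx_t$, under the constraints $\|x\|,\|u\|\le R$, and suppose $\|f(x,u)-Ax-Bu\|\le\eta R$ on that domain.*

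1. *If $\eta\le c$, a $\mu(G)$-state policy has a recovery set for $\epsilon=cR$.*
2. *No policy with fewer than $\mu(G)$ states has a recovery set for any $\epsilon>\eta R$.*

*Proof.* A recovery set for either dynamics at level $\epsilon>\eta R$ is one for the other at level $\epsilon-\eta R$. Let $2c$ be a level given by Theorem 3 for the linear plant with $R=1$. Scaling gives the first claim, and Theorem 3 gives the second. ∎

## V. EXAMPLES

In the first three examples, the constraints are any sufficiently large boxes.

**Double Integrator:** The Störmer–Verlet model $q_{t+1}=2q_t-q_{t-1}+u_t$ has state $x=(q_{t-1},q_t)$. If $y_t=q_t$, then $G=z/(z-1)^2$, so $d=\Delta=1$ and $M^\star=2$. No memoryless policy, however nonlinear, has a recovery set. With one bit $s\in\{\pm1\}$, take $u=-2y+s/2$ and $s'=\operatorname{sign}y$, where $\operatorname{sign}0=1$. The sets

$$
\mathcal X_s=\{x:-\tfrac14\le sx_1\le\tfrac54,\ |x_2|\le1\}
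$$

are invariant for $\epsilon=1/4$.

**A Slower Sensor:** If instead $y_t=q_{t-1}$, then $G=1/(z-1)^2$ and $M^\star=1$. No constant gain is stabilizing, since the closed-loop trace is always $2$. However, take $u=y+3$ for $y\ge0$ and $u=-3y-7$ for $y<0$. For $\epsilon<1/20$, this policy maps each of the following sets into the other:

$$
(1,-1)+\{e:|e_1|\le20\epsilon,\ |e_2|\le7\epsilon\},\qquad(-1,1)+\{e:|e_1|\le8\epsilon,\ |e_2-2e_1|\le3\epsilon\}.
$$

More generally, when $d\ge1$, one step of sensor delay lowers $d$ by one and leaves $\Delta$ unchanged.

**Delayed Instability:** For $q_{t+1}=aq_{t-d}+u_t$ with $y_t=q_t$, $a\ne0$ and $d\ge1$, we have $M^\star=\lfloor|a|^d\rfloor+1$. With $a=1.05$ and $d=10$, two states suffice, whereas storing one bit of each of the last ten samples takes $1024$. With $a=2$ and $d=10$, exactly $1025$ states are needed, although the data-rate threshold is one bit per step.

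**Planar Quadrotor:** In the linearized model of [1], attitude and velocities are measured and position is hidden. Euler discretization gives $d=0$, and $A$ is the identity on the position plane $\mathcal N$. Place the origin at a hover point. With only a ground constraint, $\mathcal K$ is a half-plane and $M^\star=1$. Inside a box, $\mathcal K=\{0\}$ and no amount of memory suffices. This agrees with [1], where the drone flies away in the first case and must land in the second.

## VI. CONCLUSION

For linear plants under small disturbances, the memory needed for recovery is determined by two invariants of the transfer matrix. It measures what the policy must erase, because everything else can be kept in the plant.

Our general construction is discontinuous and uses many widely separated amplitudes, so it establishes existence rather than a practical design. We have not determined the least memory at a prescribed disturbance level, or the effect of allowing unbounded fallback measurements.

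## APPENDIX A: PROOF OF LEMMA 1

*(a)* Let $\mathcal X_{t,s}$ be the set of states reachable at time $t$ with memory $s$. For a stationary policy, replace these by their unions over $t$. Put

$$
Z_{t,s}=\{x:x+\epsilon\mathbb B\subseteq\mathcal X_{t,s}\},\qquad\mathcal O_{t,s}=Z_{t,s}+\tfrac\epsilon2\operatorname{int}\mathbb B.
$$

The undisturbed successor of a reachable pair at time $t$ lies in the corresponding $Z_{t+1,s'}$. Thus, at each $t\ge1$, some $\mathcal O_{t,s}$ is nonempty. We start the new policy at time $1$.

Take a finite subset of $\operatorname{im}C$ that is an $\eta$-net for all reachable outputs. Let $Q$ map each measurement to a nearest net point, breaking ties in a fixed order. The new policy is $\pi_t(Q(y),s)$.

Suppose $x\in\mathcal O_{t,s}$ and the measurement is $Cx+\nu$ with $\|\nu\|\le\eta$. Then $q=Q(Cx+\nu)$ satisfies $\|q-Cx\|\le3\eta$. Using the pseudoinverse, set $x'=x+C^\dagger(q-Cx)$, so that $Cx'=q$. For small $\eta$,

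$$
\|x'-x\|\le\epsilon/2,\qquad\|A(x'-x)\|\le\epsilon/8.
$$

Hence $x'\in\mathcal X_{t,s}$, and $(u,s')=\pi_t(q,s)$ is the original policy's action at $x'$. In particular, $u$ is uniformly bounded and $Ax'+Bu\in Z_{t+1,s'}$. It follows that $Ax+Bu+(\epsilon/4)\mathbb B\subseteq\mathcal O_{t+1,s'}$.

*(b)* By detectability, the unobservable component is a Schur stable system driven by the other signals, and it does not affect $y$. A policy therefore confines the plant exactly when it confines the observable quotient.

Write the quotient state as $(x^c,x^u)$, where $x^c$ is controllable and $x^u_{t+1}=A_ux^u_t+w^u_t$. The matrix $A_u$ is Schur by stabilizability. Setting $x^u=0$ gives a minimal realization.

If a policy confines that realization, apply (a) and start from $x^u=0$. Then $x^u=O(\epsilon)$ acts only as small process and measurement noise, so the quotient is confined.

Conversely, suppose a policy confines the quotient. Let it run undisturbed until $A_ux^u$ is small enough for one admissible disturbance to set $x^u=0$. From then on, take $w^u=0$. The time-shifted policy confines the minimal realization. ∎

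## APPENDIX B: PROOF OF THEOREM 1

Since the plant is minimal and $d\ge1$, the matrix $A$ is invertible. By (3), $CA^{-l}B=0$ for $1\le l\le d$. Use the policy and sets of Lemma 1(a), with disturbance level $\epsilon$, and let $V_t=\max_s\operatorname{vol}\mathcal O_{t,s}>0$.

Fix $t$ and a maximizing $s$. Let $\Phi$ be the undisturbed closed-loop map $x_t\mapsto x_{t+d}$ with $s_t=s$. For $0\le j<d$,

$$
y_{t+j}=CA^{j-d}x_{t+d}-\sum_{i=j}^{d-1}CA^{j-i-1}Bu_{t+i}=CA^{j-d}x_{t+d}.
$$

Thus $x_{t+d}$ determines all $d$ measurements. Together with $s$, these determine the inputs and hence $x_t$. So $\Phi$ is injective.

On each of finitely many Borel pieces, $\Phi$ equals $A^dx$ plus a constant. Therefore $\operatorname{vol}\Phi(\mathcal O_{t,s})=\Delta^dV_t$. Applying a disturbance only in the last step shows that

$$
\Phi(\mathcal O_{t,s})+\epsilon\operatorname{int}\mathbb B\subseteq\bigcup_{s'\in[M]}\mathcal O_{t+d,s'}.
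$$

The Brunn–Minkowski inequality states that $\operatorname{vol}(U+U')^{1/n}\ge\operatorname{vol}(U)^{1/n}+\operatorname{vol}(U')^{1/n}$ for nonempty measurable sets with measurable sum. It gives

$$
(MV_{t+d})^{1/n}\ge(\Delta^dV_t)^{1/n}+2\epsilon.
$$

If $M\le\Delta^d$, then $V_t^{1/n}$ increases by at least $2\epsilon M^{-1/n}$ every $d$ steps. This contradicts uniform boundedness. ∎

## APPENDIX C: PROOF OF LEMMA 2

Let $\hat S=\{j\ge0:CA^{-j-1}B\ne0\}$. By (3), an integer $k\geq1$ divides all elements of $S$ if and only if $G(e^{2\pi i/k}z)\equiv G(z)$. The same is true of $\hat S$, so both sets have greatest common divisor one.

Let $\Sigma$ and $\hat\Sigma$ be the additive semigroups they generate, with $0$ included. Both contain every integer from some $F_0\ge\max\{1,d\}$ onward. Put $F=F_0+n$, and for $L\ge2F$ define

$$
\mathcal T=\{t\in\Sigma:L-t\in\hat\Sigma\}.
$$

This set contains $[F_0,L-F_0]$ and $L-d$.

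Let $\mathcal V$ be the vector space of input sequences supported in $\mathcal T$ that return the state from zero to zero. Since $A$ is invertible and $(A,B)$ is controllable, any sequence supported in $\mathcal T$ can be put into $\mathcal V$ by modifying it on either one of the blocks

$$
I_-=[F_0,F-1],\qquad I_+=[L-F+1,L-F_0].
$$

Each block has $n$ elements, and they lie strictly below and strictly above $L/2$, respectively. For $p\in\mathcal V$, extended by zero,

$$
o_t=\sum_{j\ge1}CA^{j-1}Bp_{t-j}=-\sum_{j\ge0}CA^{-j-1}Bp_{t+j}.\tag{6}
$$

Fix $t\in\mathcal T$ with $0<t<L$, or fix $t=L-d$. We show that $p\mapsto o_t$ is not identically zero on $\mathcal V$.

- If $t\le L/2$, write $t=t'+j$ with $t'\in\Sigma$ and $j\in S$. Then $t'\in\mathcal T$. Place at time $t'$ an input $g$ with $CA^{j-1}Bg\ne0$, and correct it on $I_+$. The first sum in (6) gives $o_t\ne0$.
- If $t>L/2$, write $L-t=j+j'$ with $j\in\hat S$ and $j'\in\hat\Sigma$. This is also possible when $t=L$, since then $d=0\in\hat S$. We have $t+j\in\mathcal T$. Place there an input $g$ with $CA^{-j-1}Bg\ne0$, and correct it on $I_-$. The second sum gives $o_t\ne0$.

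A real vector space is not a finite union of proper subspaces. Hence one $p\in\mathcal V$ makes all these outputs nonzero. As $p$ vanishes outside $\mathcal T$, both claims follow. ∎

## APPENDIX D: PROOF OF LEMMA 3

Encode the value of register $i$ as an integer $\sigma_i\in[0,\bar\sigma]$. Let $(p^i,o^i)$ be a pulse from Lemma 2 with $L=e_i-b_i$, shifted to begin at $b_i$ and extended by zero. We want the true plant, under the same disturbances as the virtual one, to receive

$$
u_t=\tilde u_t+\sum_i\Lambda_i\sigma_ip^i_t.\tag{7}
$$

By linearity, this gives $x_P=\tilde x_P$ and

$$
y_t=\tilde y_t+\sum_i\Lambda_i\sigma_io^i_t.
$$

Let $Y$ bound $\|\tilde y_t\|$ on all runs. Choose $\Lambda_1,\Lambda_2,\dots$ successively so that

$$
\Lambda_i\|o^i_t\|>2Y+\bar\sigma\sum_{l<i}\Lambda_l\|o^l_t\|\qquad\text{whenever }o^i_t\ne0.
$$

Then $(t,y_t)$ determines every $\sigma_i$ with $o^i_t\ne0$. Indeed, if two runs disagreed on such a value, the largest such index would force different outputs. Subtracting these terms also determines $\tilde y_t$.

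By the first pulse property, the decoded values include all visible registers. The policy can therefore apply the program's rules to obtain $\tilde u_t$, $s_{t+1}$ and the values of registers that open or close at $t$.

By the second pulse property, $p^i_t\ne0$ implies either $o^i_t\ne0$ or $t\in\{b_i,e_i\}$. Thus every term of (7) is available from $(t,y_t,s_t)$. Define the policy in this way, and arbitrarily on measurements that do not occur. By induction on $t$, the closed loop follows (7). All its terms are bounded. ∎

## APPENDIX E: PROOF OF LEMMA 4

*The injection exists.* This is immediate if $d=0$. Otherwise, fix $P$ and let $N\to\infty$. The set $E$ is a dilate of a fixed parallelepiped, so

$$
|\mathcal I|\le\operatorname{vol}(E+\tfrac32\mathbb B)=(1+o(1))\,\lambda^n\Delta^{P-T_3}(2N)^n.
$$

By (5), this is at most $(2N+1)^nM^J$ for large $N$. Fix such an $N$ and an injection (4).

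*Each value is available when used.* All registers stay open for at least $2F$ steps and close before $P$. The registers $\alpha_i$ are visible throughout $[T_1,T_1+n]$, which covers Steps 2 and 3. The inputs in Step 3 exist by controllability and invertibility of $A$.

The registers $\beta_i$ and $\gamma_j$ open at $T_1$ and close no earlier than $T_3$, so they are visible at $T_2$. Finally, $\gamma_j$ is visible $d$ steps before it closes, as Step 6 requires. If $d\ge1$, then at time $T_4+jd$ the program reads $\gamma_j$ from $s_t$ and, if $j<J$, writes $\gamma_{j+1}$ to $s_{t+1}$. One $M$-state memory therefore suffices.

*The cycle returns to $E$.* Let $\tilde x_0\in E$. The constants in the following $O(\epsilon)$ terms may depend on $P$, and we choose $\epsilon$ last. Step 1 gives

$$
\|\tilde x_0-\alpha\|\le\tfrac12+O(\epsilon)\le1,
$$

so $\alpha\in\mathcal I$ and Step 4 is correct. Step 3 gives

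$$
\|\tilde x_{T_3}-\lambda\beta\|\le\|A^{T_3}\|+O(\epsilon)\le\lambda/4.
$$

The quantity rounded in Step 5 is therefore within $1/4+O(\epsilon)<1/2$ of $\beta_i$, so the program is valid. No further virtual input is applied, and hence

$$
A^{T_3-P}\tilde x_P=\tilde x_{T_3}+O(\epsilon)\in\lambda(N+1)\mathbb B.
$$

Thus $\tilde x_P\in E$. Apply Lemma 3 and repeat the resulting policy periodically, starting from $0\in E$. The statement about memory use follows from Step 6. ∎

## APPENDIX F: PROOF OF THEOREM 2

The case $n=0$ is trivial, so assume $n\ge1$.

*Step 1: Making $A$ invertible.* Suppose $A$ is singular, so that $d=0$. Let the rows of $U$ and the columns of $V$ be bases of its left and right kernels. By controllability and observability, $UB$ has full row rank and $CV$ has full column rank. Choose $K_0$ with $UBK_0CV=I$.

Expanding in bases adapted to the two kernels gives

$$
\det(A+\eta BK_0C)=c\,\eta^{\dim\ker A}(1+O(\eta)),\qquad c\ne0.
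$$

Hence $A_K=A+BKC$ is invertible for some $K$, and $(A_K,B,C)$ is again minimal. It still has $d=0$, since $CA_K^{-1}B=0$ would imply

$$
\det A=\det A_K\,\det(I-KCA_K^{-1}B)\ne0.
$$

Adding $Ky$ to the input costs no memory. We may therefore assume that $A$ is invertible.

*Step 2: Sharing the memory between interleaved copies.* Let $k=\gcd S$. Then $G(z)=\bar G(z^k)$ for a strictly proper rational matrix $\bar G$. Take a minimal realization $(\bar A,\bar B,\bar C)$ of $\bar G$, and consider

$$
v^i_{t+1}=v^{i+1}_t\quad(i<k),\qquad v^k_{t+1}=\bar Av^1_t+\bar Bu_t,\qquad y_t=\bar Cv^1_t.
$$

This system realizes $G$. It consists of $k$ independent copies of $(\bar A,\bar B,\bar C)$ that take turns, so it is controllable and observable. By uniqueness of minimal realizations, we may use it as our plant.

Each copy is primitive, with $|\det\bar A|=\Delta$ and order of vanishing $\bar d=d/k$. Copy $\ell\in\{0,\dots,k-1\}$ is measured and actuated in round $\tau$ at time $k\tau+\ell$. It accumulates a disturbance of at most $k\epsilon$ between turns.

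Let $M=\mu(G)$, take the constants $\lambda,T_3,T_4$ and the dimension $\bar n$ of one copy, and put

$$
P=T_4+k(\bar dJ+1).
$$

If $d\ge1$, condition (5) becomes $M^J>\lambda^{\bar n}\Delta^{T_4-T_3+k}(\Delta^d)^J$. It holds for large $J$ because $M>\Delta^d$. If $d=0$, there is no condition.

Give copy $\ell$ the policy of Lemma 4, delayed by $\ell(\bar dJ+1)$ rounds. It uses the memory only in the rounds

$$
T_4+\ell(\bar dJ+1)+[0,\bar dJ]\pmod P.
$$

These windows are disjoint, so the copies can share one memory.

To obtain an initial condition, start all copies at zero without disturbances, and leave each idle until its first cycle begins. From the state and memory reached at time $kP$, the combined $kP$-periodic policy confines the plant.

*Step 3: Removing the clock.* Let $\pi_t$ be this periodic policy. Choose a multiple $P'$ of its period such that $\omega=e^{2\pi i/P'}$ is not an eigenvalue of $A$ and $G(\omega)\ne0$. Only finitely many multiples fail.

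Choose $g\in\mathbb C^m$ such that one component of $G(\omega)g$ equals $e^{i\pi/(2P')}$. Then

$$
\bar u_t=\operatorname{Re}(\omega^tg),\qquad\bar x_t=\operatorname{Re}\big(\omega^t(\omega I-A)^{-1}Bg\big)
$$

is an undisturbed trajectory. That component of $\bar y_t=C\bar x_t$ equals $\cos(2\pi t/P'+\pi/(2P'))$. These values are distinct for distinct phases, since equality would require $2(t+t')+1\equiv0\pmod{2P'}$.

Add $\Lambda(\bar x_t,\bar u_t)$ to the confined trajectories. For large $\Lambda$, the current phase is the unique $\tau$ for which $\Lambda\bar y_\tau$ is nearest to $y$. The stationary policy finds this $\tau$, evaluates $\pi_\tau(y-\Lambda\bar y_\tau,s)$, and adds $\Lambda\bar u_\tau$ to the input. It reproduces the superposed trajectories and therefore confines the plant. ∎

## APPENDIX G: PROOF OF THEOREM 3

Choose coordinates $x=(\xi,\zeta)$ with $\mathcal N=\{\xi=0\}$, so that

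$$
\xi^+=A_1\xi+B_1u+w^1,\qquad\zeta^+=A_2\zeta+A_{21}\xi+B_2u+w^2,\qquad y=C_1\xi.
$$

The $\xi$-plant is stabilizable and detectable, and has transfer matrix $G$. All eigenvalues of $A_2$ have modulus at least one.

*Lower bound.* By detectability, uniformly bounded inputs, outputs and disturbances give uniformly bounded $\xi$. A recovery policy therefore confines the $\xi$-plant. Lemma 1(b) and Theorem 1 give $M^\star\ge\mu(G)$.

*Upper bound.* By Lemma 1(b) and Theorem 2, a stationary $\mu(G)$-state policy confines the $\xi$-plant. If $G\equiv0$, that plant is Schur and $u=0$ suffices. Let $\Xi_s$ be the bounded reachable sets of this policy.

Take $v$ in the interior of $\mathcal K$ relative to $\mathcal N$. Stabilizability makes $[A-I,\ B]$ surjective, so $A\bar x+B\bar u=\bar x+v$ for some $(\bar x,\bar u)$. After scaling this triple down, $\bar x$ and $\bar u$ are interior to their constraint sets.

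Scale the confining loop by $\eta$, and apply it to the deviations $y-C\bar x$ and $u-\bar u$. Set

$$
\mathcal X_s=\bar x+(\eta\Xi_s\times\{0\})+\mathcal K.
$$

For disturbances of size a small multiple of $\eta$, the $\xi$-deviation stays in $\eta\Xi_{s'}$. The $\zeta$-deviation evolves as $\zeta^+=A_2\zeta+v+O(\eta)$. For small $\eta$ it stays in $\mathcal K$, because $A_2\mathcal K\subseteq\mathcal K$ and $v+O(\eta)\in\mathcal K$.

Since $Hv'\le0$ and $Cv'=0$ for all $v'\in\mathcal K$, the constraints hold for small $\eta$ and the measurement is bounded. Setting $u=0$ off these sets completes the policy and proves part 1.

*Necessity of the cone condition.* Suppose a causal policy has the properties listed in part 2. On its undisturbed run, $\xi_t$ is bounded, and $\zeta_{t+1}=A_2\zeta_t+b_t$ with $b_t$ bounded.

Disturbances in $\mathcal N$ do not change the measurements, so they do not change $\xi_t$ or $u_t$. Let $h\ne0$ be the restriction to $\mathcal N$ of a row of $H$. If there is no such row, then $\mathcal K=\mathcal N$ and we are done. Otherwise, maximizing over these disturbances gives

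$$
h\zeta_t+\epsilon'\sum_{j<t}\|hA_2^j\|\le c\qquad\text{for all }t,\tag{8}
$$

for some constants $\epsilon'>0$ and $c$.

The Jordan form provides $\rho\ge1$ and an integer $\kappa\ge0$, both depending on $h$, such that

$$
hA_2^t=t^\kappa\rho^t\Big(\sum_\omega\omega^t\ell_\omega+o(1)\Big).\tag{9}
$$

The sum is over a finite nonempty set of complex numbers of modulus one, and $\ell_\omega$ is a nonzero left eigenvector for $\rho\omega$. These vectors are independent, so $\|hA_2^t\|$ has order $t^\kappa\rho^t$. Write $\ell^h=\ell_1$, with $\ell^h=0$ if $\omega=1$ does not occur.

Split $\mathcal N=\mathcal N_>\oplus\mathcal N_=$ according to whether the eigenvalues lie outside or on the unit circle. Superscripts denote the corresponding projections.

- Suppose $\rho>1$. Put $v_>=\zeta_0^>+\sum_{j\ge0}A_2^{-j-1}b_j^>$. Then $\zeta_t-A_2^tv_>$ grows at most polynomially. By (8) and (9), $\sum_\omega\omega^t\ell_\omega v_>$ is eventually below a negative constant. Averaging over $t$ gives $\ell^hv_><0$.

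- Suppose $\rho=1$. Then (8) gives $h\zeta_t\le-c't^{\kappa+1}$ for some $c'>0$ and all large $t$. For $0<\theta<1$,

$$
\sum_t\theta^th\zeta_t=\Big(\sum_t\theta^thA_2^t\Big)\Big(\zeta_0+\sum_t\theta^{t+1}b_t\Big).
$$

  As $\theta\uparrow1$, the first factor times $(1-\theta)^{\kappa+1}$ tends to $\kappa!\,\ell^h$. Along a sequence independent of $h$, the second factor times $1-\theta$ tends to some $\bar b$. The left side times $(1-\theta)^{\kappa+2}$ has negative upper limit. Hence $\ell^h\bar b<0$.

Let $v$ be the spectral projection of $v_>+\bar b^{=}$ onto the generalized eigenspaces of the positive real eigenvalues. A left eigenvector annihilates the generalized eigenspaces of all other eigenvalues. Thus, for every $h$, we have $\ell^hv<0$ and $\ell_\omega v=0$ for $\omega\ne1$.

By (9), there are an open neighborhood $\mathcal D$ of $v$ in $\mathcal N$ and a time $t_0$ such that $hA_2^tv'<0$ for every $h$, every $v'\in\mathcal D$ and every $t\ge t_0$. Since $A_2$ is invertible, $A_2^{t_0}\mathcal D$ is a nonempty open subset of $\mathcal K$ relative to $\mathcal N$. This proves part 2. ∎
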